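\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{framed}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\renewcommand{\hat}{\widehat}
\newcommand{\ltil}{\widetilde{\ell}}
\newcommand{\half}{\tfrac{1}{2}}
\newcommand{\sumT}{\sum_{t=1}^T}
\newcommand{\Fset}{\mathcal{F}}
\newcommand{\Wset}{\mathcal{W}}
\newcommand{\Xset}{\mathcal{X}}
\newcommand{\Yset}{\mathcal{Y}}
\DeclareMathOperator{\E}{\mathbb E}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{High-Probability Risk Bounds via Shifted Regret: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For exp-concave losses, a regret bound on suitably shifted losses yields a fast high-probability excess risk bound, even when the online learner is improper. Van der Hoeven, Zhivotovskiy, and Cesa-Bianchi proved this by extracting a negative quadratic term from the loss and balancing it against the variance in Freedman's inequality. We give a proof that needs neither step. It consists of one scalar inequality, obtained by comparing an exponential with a line, followed by Markov's inequality. The argument recovers the full theorem, at least halves its confidence term, and requires the loss differences to be bounded only from above.
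\end{abstract}

\section{Introduction}\label{sec:intro}

An \emph{online to batch conversion} builds a statistical estimator from the predictors that an online algorithm produces during one pass over a sample of size $T$. High-probability guarantees for such estimators go back to Littlestone \cite{littlestone89} in the realizable case, and to Cesa-Bianchi, Conconi, and Gentile \cite{ccg04} for rates of order $1/\sqrt{T}$. Faster rates were obtained by Kakade and Tewari \cite{kt08} for strongly convex losses, and by Mehta \cite{mehta17} for exp-concave losses.

Fast rates are more delicate for \emph{improper} learners, whose predictors may leave the reference class. Their excess risk can be negative, so a small mean says little about its upper tail. Indeed, Audibert \cite{audibert07} showed that averaged exponential weights, although optimal in expectation, is suboptimal in deviation. Wintenberger \cite{wintenberger17} overcame this obstacle for Lipschitz and strongly convex losses by adding a second-order term to the weights; see also \cite{hzc22}.

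Van der Hoeven, Zhivotovskiy, and Cesa-Bianchi \cite[Theorem~1]{hzc23} then found a general reduction, in which each comparator is replaced by its midpoint with the learner's current predictor. Suppose that the loss is $\alpha$-exp-concave, that loss differences are at most $m$ in absolute value, and that the regret against these midpoints is at most $R_T$. Their theorem states that, with probability at least $1-\delta$, the averaged predictor has excess risk at most
\begin{equation}\label{eq:original}
\frac{2R_T+2\gamma\log(1/\delta)}{T}~,\qquad\text{where}\quad \gamma=4\max\big\{m,\tfrac1\alpha\big\}~.
\end{equation}
This is the basis of their results on density estimation, logistic and linear regression, and model aggregation.

The proof in \cite{hzc23} has three parts. The first is a midpoint inequality with a negative quadratic term, a version of which is due to Saad and Blanchard \cite{sb22}. The second is Freedman's martingale inequality \cite{freedman75}. The third is a computation with corrected increments that makes the quadratic term cancel the variance. Boudart, Rudi, and Gaillard \cite[Appendix~C]{brg24} reuse this proof for structured prediction. The most recent version we know, given by Compton, Lugosi, Mourtada, Qian, and Zhivotovskiy \cite[Appendix~A]{clmqz26} for the logarithmic loss and a finite class, follows the same plan. We replace all three parts with one observation.
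\begin{framed}
\noindent
In each round, a negative exponential of the shifted regret is bounded by an \emph{affine} function of the ordinary regret. The mean of this affine function depends only on the excess risk, so no variance has to be controlled.
\end{framed}

Section~\ref{sec:prelim} fixes the setting and proves this inequality. Section~\ref{sec:main} deduces \eqref{eq:original} with $m+\frac1\alpha$ in place of $\gamma$. The only outside facts used are the inequalities of Jensen and Markov and $1+u\le e^u$. Sections~\ref{sec:agg} and~\ref{sec:remarks} contain an application and some remarks, and are not needed for the proof.

\section{Notation and preliminaries}\label{sec:prelim}

We work in the setting of \cite{hzc23}. The observations $(X_t,Y_t)_{t=1}^T$ are independent copies of a pair $(X,Y)$ with values in $\Xset\times\Yset$, and $\E_{t-1}$ is the expectation conditional on the first $t-1$ of them. A predictor is a map from $\Xset$ to an interval $\Wset\subseteq\mathbb R$, and $\Fset$ is a reference class of predictors. For a loss $\ell:\Wset\times\Yset\to\mathbb R$, the risk of a predictor $f$ is
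\[
R(f)=\E_{X,Y}\ell\big(f(X),Y\big)~.
\]
As usual, all maps are taken to be jointly measurable, and the expectations defining the risks below are assumed to exist and be finite.

For $\alpha>0$, a function $h:\Wset\to\mathbb R$ is \emph{$\alpha$-exp-concave} if $e^{-\alpha h}$ is concave. Such a function is convex. For twice differentiable $h$ this definition is equivalent to the condition $\alpha (h')^2\le h''$ used in \cite{hzc23}, but we do not assume differentiability.

\begin{lemma}\label{lem:affine}
Let $h:\Wset\to\mathbb R$ be $\alpha$-exp-concave, let $m>0$, and put $\kappa=m+\frac1\alpha$. For $x,y\in\Wset$, write
\[
r=h(x)-h(y)\qquad\text{and}\qquad s=h(x)-h\big(\half x+\half y\big)~.
\]
If $r\le m$, then
\[
e^{-s/\kappa}\le 1-\frac{r}{2\kappa}~.
\]
\end{lemma}
\begin{proof}
The convex curve $u\mapsto e^{-\alpha u}$ meets the line $u\mapsto 1-u/\kappa$ at $u=0$. It is below the line at $u=m$, because $e^{-\alpha m}\le\frac{1}{1+\alpha m}=1-m/\kappa$. Hence it is below the line on $[0,m]$ and above the line on $(-\infty,0]$.

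Concavity of $e^{-\alpha h}$ at the midpoint of $x$ and $y$ reads $e^{\alpha s}\ge\half(1+e^{\alpha r})$. Therefore,
\[
s\;\ge\;\frac1\alpha\log\frac{1+e^{\alpha r}}{2}
\;=\;\int_0^r\frac{du}{1+e^{-\alpha u}}
\;\ge\;\int_0^r\frac{du}{2-u/\kappa}
\;=\;-\kappa\log\Big(1-\frac{r}{2\kappa}\Big)~.
\]
The comparison of integrals also holds for $r<0$, since both the order of the integrands and the direction of integration are then reversed. Dividing by $-\kappa$ and exponentiating gives the lemma.
\end{proof}

\section{Online to batch without variance terms}\label{sec:main}

Consider predictors $\hat f_1,\ldots,\hat f_T$, not necessarily in $\Fset$, such that $\hat f_t$ is determined by the first $t-1$ observations. The \emph{shifted loss} of \cite{hzc23} is
\[
\ltil_t(f)=\ell\big(\half f(X_t)+\half\hat f_t(X_t),Y_t\big)~.
\]
We denote the ordinary and the shifted regret against $f$ in round $t$ by
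\[
r_t(f)=\ell\big(\hat f_t(X_t),Y_t\big)-\ell\big(f(X_t),Y_t\big)
\qquad\text{and}\qquad
s_t(f)=\ltil_t(\hat f_t)-\ltil_t(f)~.
\]
These are exactly the numbers $r$ and $s$ of Lemma~\ref{lem:affine} for $h=\ell(\cdot,Y_t)$, $x=\hat f_t(X_t)$, and $y=f(X_t)$. Given a fixed distribution $Q$ on $\Fset$, the \emph{bounded shifted regret} condition is
\begin{equation}\label{eq:regret}
\sumT\E_{f\sim Q}\big[s_t(f)\big]\le R_T\qquad\text{almost surely.}
\end{equation}

\begin{theorem}\label{th:main}
Let $\ell(\cdot,y)$ be $\alpha$-exp-concave for every $y\in\Yset$, let $m>0$, and put $\kappa=m+\frac1\alpha$. Assume \eqref{eq:regret}, and assume that $r_t(f)\le m$ almost surely for every $t$ and $Q$-almost every $f$. Then, for every $\delta\in(0,1)$, with probability at least $1-\delta$ the average $\bar f_T=\frac1T\sumT\hat f_t$ satisfies
\[
R(\bar f_T)-\E_{f\sim Q}[R(f)]\le\frac{2R_T+2\kappa\log(1/\delta)}{T}~.
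\]
\end{theorem}
\begin{proof}
Put $S_t=\E_{f\sim Q}[s_t(f)]$ and $\Delta_t=R(\hat f_t)-\E_{f\sim Q}[R(f)]$. Since $(X_t,Y_t)$ is independent of the past, $\Delta_t=\E_{t-1}\E_{f\sim Q}[r_t(f)]$. By Jensen's inequality and Lemma~\ref{lem:affine},
\begin{equation}\label{eq:onestep}
\E_{t-1}\big[e^{-S_t/\kappa}\big]
\le\E_{t-1}\E_{f\sim Q}\big[e^{-s_t(f)/\kappa}\big]
\le1-\frac{\Delta_t}{2\kappa}
\le e^{-\Delta_t/(2\kappa)}~.
\end{equation}
As $\Delta_t$ is determined by the first $t-1$ observations, applying \eqref{eq:onestep} for $t=T,\ldots,1$ gives
\[
\E\exp\bigg(\frac1{2\kappa}\sumT(\Delta_t-2S_t)\bigg)\le1~.
\]
By Markov's inequality and \eqref{eq:regret}, with probability at least $1-\delta$,
\[
\sumT\Delta_t\le2\sumT S_t+2\kappa\log\frac1\delta\le2R_T+2\kappa\log\frac1\delta~.
\]
Finally, $R(\bar f_T)-\E_{f\sim Q}[R(f)]\le\frac1T\sumT\Delta_t$ because the loss is convex.
\end{proof}

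Theorem~\ref{th:main} contains \cite[Theorem~1]{hzc23}. The hypothesis there is $|r_t(f)|\le m$ for all $f\in\Fset$, which implies ours, and the bound \eqref{eq:original} follows since $\kappa\le2\max\{m,\frac1\alpha\}=\gamma/2$.

\paragraph{Relation to earlier techniques.}
The shifted loss and the reduction itself are due to \cite{hzc23}. The passage from \eqref{eq:onestep} to a tail bound is the classical Chernoff argument for adapted sequences; see Zhang \cite{zhang05} for its use in online to batch conversions. Bounding an exponential by an affine function before taking expectations is also an established device. The closest instance is Wintenberger's conversion \cite{wintenberger17}, which rests on the inequality $e^{-u-u^2}\le1-u$ for $u\le\half$ of Cesa-Bianchi, Mansour, and Stoltz \cite{cms07}. It leaves a sum of squares to be controlled separately. Our starting point $e^{\alpha s}\ge\half(1+e^{\alpha r})$ is shared with Saad and Blanchard \cite[Appendix~C.1]{sb22}, who relax it to a quadratic bound. One-sided conditions that link exponential moments to the excess risk appear in the work of Gr\"unwald and Mehta \cite{gm20}.

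Our contribution is Lemma~\ref{lem:affine}, which goes from the definition of exp-concavity directly to the affine bound. To see what is skipped, note that in our notation \cite[Lemma~1]{hzc23} states that
\begin{equation}\label{eq:quadratic}
s\ge\frac r2+\frac{r^2}{4\gamma}
\end{equation}
when the oscillation of $h$ is at most $m$. It is proved there through an auxiliary convex function and a case analysis. Combining \eqref{eq:quadratic} with the inequality of \cite{cms07} at $u=r/(2\gamma)$ would give the affine bound for such $h$, with $\gamma$ in place of $\kappa$. However, no bound of the form \eqref{eq:quadratic} holds under the hypothesis of Lemma~\ref{lem:affine}. For $h=-\log$ and $r\to-\infty$, the left-hand side tends to $-\log2$ and the right-hand side tends to $+\infty$.

\section{Model aggregation with exp-concave losses}\label{sec:agg}

As an illustration, we revisit the aggregation procedure of \cite[Section~5]{hzc23}. Let $\Fset$ have $K$ elements, and run exponential weights \cite{vovk90,lw94} on the shifted losses:
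\begin{equation}\label{eq:ew}
\hat f_t=\sum_{f\in\Fset}P_t(f)\,f~,\qquad P_t(f)\propto\exp\Big(-\alpha\sum_{i<t}\ltil_i(f)\Big)~.
\end{equation}

\begin{proposition}\label{prop:agg}
Let $\ell(\cdot,y)$ be $\alpha$-exp-concave for every $y\in\Yset$. Fix $f^\star\in\Fset$ and $m>0$ such that $\ell(f(X),Y)-\ell(f^\star(X),Y)\le m$ almost surely for every $f\in\Fset$. Then, with probability at least $1-\delta$, the average of the predictors \eqref{eq:ew} satisfies
\[
R(\bar f_T)-R(f^\star)\le\frac{\frac2\alpha\log K+2\big(m+\frac1\alpha\big)\log(1/\delta)}{T}~.
\]
\end{proposition}
\begin{proof}
We use the standard potential $W_t=\sum_{f\in\Fset}\exp\big(\alpha\sum_{i\le t}s_i(f)\big)$. Since $f\mapsto e^{\alpha s_t(f)}$ is concave,
\[
\frac{W_t}{W_{t-1}}=\E_{f\sim P_t}\big[e^{\alpha s_t(f)}\big]\le e^{\alpha s_t(\hat f_t)}=1~.
\]
Thus $W_T\le W_0=K$, and so $\sumT s_t(f^\star)\le\frac1\alpha\log K$. Convexity of the loss gives $r_t(f^\star)\le m$ almost surely. Now apply Theorem~\ref{th:main} with $Q$ the point mass at $f^\star$.
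\end{proof}

For the logarithmic loss we have $\alpha=1$, and the coefficient of $\log(1/\delta)$ is $2(m+1)$. The corresponding coefficients are $8\max\{m,1\}$ in \cite{hzc23} and $\frac{25}{4}(e-2)(m+1)\approx4.49\,(m+1)$ in \cite[Lemma~2]{clmqz26}.

\section{Additional remarks}\label{sec:remarks}

The proof uses only the convexity of $\Wset$, so it applies unchanged to vector-valued predictions. Condition \eqref{eq:regret} enters only after Markov's inequality, so $R_T$ may depend on the data.

The argument also shows the role of the shift. Replace the midpoint by $(1-\tau)x+\tau y$ with $\tau\in(0,1)$, and put $\lambda=(1-\tau)/\kappa$. The same curve and line give, for $r\le m$,
\[
s\ge\frac1\alpha\log\big(1-\tau+\tau e^{\alpha r}\big)
=\int_0^r\frac{\tau\,du}{\tau+(1-\tau)e^{-\alpha u}}
\ge\int_0^r\frac{\tau\,du}{1-\lambda u}
=-\frac\tau\lambda\log(1-\lambda r)~,
\]
that is, $e^{-\lambda s/\tau}\le1-\lambda r$. If $R_T$ now bounds the regret against $(1-\tau)\hat f_t+\tau f$, the proof of Theorem~\ref{th:main} yields the excess risk bound
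\[
\frac1T\bigg(\frac{R_T}{\tau}+\frac{\kappa\log(1/\delta)}{1-\tau}\bigg)~.
\]
As $\tau\to1$ the shift disappears, the factor in front of the regret tends to one, and the confidence term diverges. This is consistent with Audibert's lower bound \cite{audibert07} for unshifted exponential weights.

\end{document}
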